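\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\one}{\mathbf{1}}

\title{\bf Identifiability and a consistent EM algorithm for the Laplace-like mixture on a set of strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this study, we determine conditions under which the Laplace-like mixture of Koyano, Hayashida, and Akutsu can be recovered from unlabeled strings. Their consistency theorem concerns the extended Hamming distance and assumes, among other things, that a successful initial value exists. We first prove that all finite Laplace-like mixtures are identifiable under a class of distances that includes the Levenshtein, Damerau--Levenshtein, and longest common subsequence distances. Under the extended Hamming distance on $a\ge2$ letters, the model with $k$ components is identifiable if and only if $k\le 2a+1$. Next, we construct an EM algorithm with an explicit initial value that is strongly consistent in all of these identifiable models, without further conditions and without knowledge of $k$. With probability one, for all large samples, it finds $k$ and the location strings exactly and converges geometrically to the global maximum likelihood estimate, which is asymptotically efficient. For the four named distances, the sample size that the initial value needs for a given accuracy is bounded independently of the lengths of the location strings and of the distances between them. Finally, we show that the resulting clustering procedure has excess risk $o_P(n^{-1/2})$, and that it is eventually an exact Bayes rule if a single component has the largest dispersion.
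\end{abstract}

\section{Introduction}

Gene sequences, protein sequences, and texts are recorded as strings of varying lengths, and dividing a collection of them into groups is often the first step of an analysis. The natural measures of dissimilarity for such data count substitutions, insertions, and deletions. To evaluate a clustering method based on these measures, one needs a probability model for the strings and a guarantee that the model can be learned without labels.

Koyano, Hayashida, and Akutsu~\cite{KHA} introduced such a model, the Laplace-like mixture, together with an iteration that approximates its EM algorithm. Their main result, Theorem~2 of~\cite{KHA}, concerns the extended Hamming distance and a known number $k$ of components. It states that the iteration is strongly consistent when its initial value is optimized over the whole parameter space, under three hypotheses. One hypothesis is that some initial value already makes the iteration strongly consistent. The other two, C$_1$ and C$_2$, concern the maximizer of the classification likelihood. In particular, C$_1$ requires the true labels to be its strict maximizer. For $k\ge2$, this fails almost surely in all large samples: some string is eventually drawn from two different components, and exchanging the two labels does not change the likelihood. The convergence to the EM algorithm and the optimality of clustering in~\cite{KHA} rest on the same hypotheses. Whether the mixture distribution determines its parameters is not examined there.

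Guarantees have since been obtained for related models. Argiento, Filippi-Mazzola, and Paci~\cite{AFP} gave a sufficient condition for generic identifiability of mixtures based on the Hamming distance between vectors of a fixed length. Liu and Moitra~\cite{LM} and Mao and Wu~\cite{MW} learned Mallows mixtures on permutations. Khalifa~\cite{Kh} proved that clustering by edit distance is consistent for mixtures of Markov chains, when the sequence length grows and the components are separated. These results do not apply to the Laplace-like mixture, whose components overlap, are supported on strings of all lengths, and are normalized separately on each sphere. To our knowledge, neither its identifiability nor an unconditional consistency theorem for it has been established.

In this study, we settle both questions for the distances named in~\cite{KHA}. The model is recalled in Section~\ref{sec:model}. In Section~\ref{sec:ident}, we prove identifiability for a general class of edit distances and find the exact number of components at which it fails for the extended Hamming distance. In Section~\ref{sec:alg}, we construct an initial value with a finite-sample guarantee and prove our main result, Theorem~\ref{thm:main}. It provides an algorithm that is strongly consistent without any of the three hypotheses above, that covers edit distances and unknown $k$, and that converges geometrically to the maximum likelihood estimate. The consequences for clustering are described in Section~\ref{sec:clust}. Auxiliary results are collected in Subsections~\ref{app:spheres} and~\ref{app:relations} of the Appendix, and the results of the main text are proved in Subsection~\ref{app:proofs}.

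Several of our tools are classical. The study of identifiability through tails and linear independence goes back to Teicher~\cite{Te} and Yakowitz and Spragins~\cite{YS}. Nguyen and Gupta~\cite{NG} counted terms of equal sign in a linear relation to obtain an identifiability threshold for Dirichlet mixtures. The test strings in the proof of Theorem~\ref{thm:edit} are nearly universal words in the sense of Fleischmann et al.~\cite{Fl}. Selecting $k$ by minimum distance follows Henna~\cite{He}, and deriving rates from the independence of derivatives follows Chen~\cite{Ch} and Ho and Nguyen~\cite{HN}. The analysis of the likelihood and of the EM map uses the methods of~\cite{Wa,DLR,RW}. The new ingredients are the identifiability theorems on the set of strings and a stability estimate that is uniform over all location strings.

\section{Laplace-like mixture on a set of strings}
\label{sec:model}

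Let $A$ be an alphabet of $a\ge2$ letters, $A^*$ the set of finite strings on $A$, and $o$ the empty string. We write $|s|$ for the length of $s$, and $t\preceq s$ if $t$ is a subsequence of $s$, not necessarily contiguous.

The longest common subsequence distance $d_{LCS}$ is the least number of insertions and deletions of letters that transform one string into another. The Levenshtein distance $d_L$ also allows substitutions, and the Damerau--Levenshtein distance $d_{DL}$ further allows transpositions of adjacent letters. The extended Hamming distance $d_{H'}(s,t)$ is $\bigl||s|-|t|\bigr|$ plus the number of mismatches at the first $\min\{|s|,|t|\}$ sites. We call these four distances \emph{standard}.

\begin{definition}
An integer-valued metric $d$ on $A^*$ is of \emph{edit type} if $d(s,t)\ge |s|-|t|$ for all $s,t$, with equality if and only if $t\preceq s$.
\end{definition}

The distances $d_{LCS}$, $d_L$, and $d_{DL}$ are of edit type, because $r$ operations increase the length by $r$ only if all of them are insertions. This remains true if other length-preserving operations, such as reversals or moves of blocks, are allowed. Throughout, $d$ is either of edit type or equal to $d_{H'}$. In both cases, $\bigl||s|-|t|\bigr|\le d(s,t)\le|s|+|t|$.

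Let $\partial U(\lambda,r)=\{s:d(s,\lambda)=r\}$ and $S_\lambda(r)=|\partial U(\lambda,r)|$. The Laplace-like distribution~\cite{KHA} with location $\lambda\in A^*$ and dispersion $\rho>0$ has the probability function
\[
q(s;\lambda,\rho)=(1-x)f_{\lambda,x}(s),\qquad
f_{\lambda,x}(s)=\frac{x^{d(s,\lambda)}}{S_\lambda(d(s,\lambda))},\qquad
x=\frac{\rho}{\rho+1}.
\]
Thus a radius is drawn from the geometric distribution with mean $\rho$, and a string is drawn uniformly from the sphere of that radius. The unique mode is $\lambda$. We use $\rho$ and $x$ interchangeably, with matching subscripts. The function $f_{\lambda,0}$ is the point mass at $\lambda$.

Let $\Theta_k$ be the set of parameters $\theta=(\pi_g,\lambda_g,\rho_g)_{g=1}^k$ with $\pi_g>0$, $\sum_g\pi_g=1$, $\rho_g>0$, and distinct pairs $(\lambda_g,\rho_g)$. Two components may share a location or a dispersion. The Laplace-like mixture is
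\[
p_\theta(s)=\sum_{g=1}^k\pi_g\,q(s;\lambda_g,\rho_g),
\]
and $P_\theta$ denotes the corresponding measure. Parameters are always compared up to relabeling of the components. If $\theta$ and $\theta'$ have the same locations, we set
\[
\|\theta-\theta'\|=\sum_g\bigl(|\pi_g-\pi_g'|+|\rho_g-\rho_g'|\bigr).
\]
We have $\partial_\rho\log q=(d(s,\lambda)-\rho)/(\rho(\rho+1))$, so $\sum_s|\partial_\rho q|\le2$. Consequently,
\begin{equation}\label{eq:lip}
\sum_g\sum_s\bigl|\pi_gq(s;\lambda_g,\rho_g)-\pi'_gq(s;\lambda_g,\rho'_g)\bigr|\le2\|\theta-\theta'\|.
\end{equation}

\section{Identifiability of the Laplace-like mixture on $A^*$}
\label{sec:ident}

In this section, we ask whether $p_\theta$ determines $\theta$. For distances of edit type, the components and all their derivatives with respect to the dispersion are linearly independent.

\begin{theorem}\label{thm:edit}
Let $d$ be of edit type, let $(\lambda_1,x_1),\dots,(\lambda_m,x_m)$ be distinct points of $A^*\times(0,1)$, and let $w_1,\dots,w_m$ be real polynomials. If
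\[
\sum_{g=1}^m w_g(d(s,\lambda_g))f_{\lambda_g,x_g}(s)=0
\]
for all but finitely many $s$, then all $w_g$ are zero. In particular, $\theta\mapsto p_\theta$ is injective on $\bigcup_{k\ge1}\Theta_k$.
\end{theorem}

The extended Hamming distance behaves differently.

\begin{theorem}\label{thm:ham}
Let $d=d_{H'}$. The map $\theta\mapsto p_\theta$ is injective on $\Theta_k$ if and only if $k\le2a+1$.
\end{theorem}

For nucleotide sequences, the model with nine components is identifiable and the model with ten is not. For $k\ge2a+2$, no estimator is consistent on all of $\Theta_k$, so some restriction is unavoidable in the setting of~\cite{KHA}. However, the obstruction requires a special configuration. We say that $a$ components form a \emph{sibling family} if they have the same dispersion and their locations make up the set $\nu A=\{\nu b:b\in A\}$ for some $\nu\in A^*$.

\begin{definition}
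A parameter $\theta\in\Theta_k$ is \emph{admissible} if (i) $d$ is of edit type, or (ii) $d=d_{H'}$ and $k\le2a+1$, or (iii) $d=d_{H'}$ and $\theta$ contains no sibling family.
\end{definition}

Case (iii) includes every mixture with distinct dispersions, whatever the value of $k$. A mixture formed from some of the components of an admissible parameter is admissible. The later sections use identifiability in the following form.

\begin{proposition}\label{prop:adm}
Let $\theta\in\Theta_k$ be admissible.

(a) The defining representation is the only representation of $p_\theta$ as a positive linear combination of at most $k$ functions $f_{\lambda,x}$ with $(\lambda,x)\in A^*\times[0,1)$.

(b) If $w_1,\dots,w_k$ are polynomials of degree at most one and $\sum_gw_g(d(s,\lambda_g))f_{\lambda_g,x_g}(s)=0$ for all $s$, then all $w_g$ are zero.
\end{proposition}

\section{Estimation algorithm with an explicit initial value}
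\label{sec:alg}

Let $s_1,s_2,\dots$ be independent observations from $p^*=p_{\theta^*}$, where $\theta^*\in\Theta_k$ and $k$ are unknown. We write $P^*=P_{\theta^*}$, and denote the empirical probability function and measure of $s_1,\dots,s_n$ by $\hat p_n$ and $\hat P_n$.

\subsection{Form of the algorithm}

Each location satisfies $p^*(\lambda_g^*)\ge\pi_g^*/(\rho_g^*+1)$, however long it is. We can therefore search for the locations among frequently observed strings. To compare a candidate mixture with the data, we use the finite sets
\[
E(u,r)=\begin{cases}
\{s:u\preceq s,\ |s|=|u|+r\}&\text{if $d$ is of edit type},\\
\{s:|s|=|u|,\ d(s,u)=r\}&\text{if $d=d_{H'}$}.
\end{cases}
\]
Note that $E(u,r)\subset\partial U(u,r)$ and $E(u,0)=\{u\}$. The algorithm has one tuning parameter, an integer $N\ge2$.

\begin{enumerate}
\item[\bf 1] Set $C=\{s:\hat p_n(s)\ge1/N\}$.

\item[\bf 2] For $m=1,\dots,N$ in turn, examine all $\theta\in\Theta_m$ whose locations lie in $C$ and whose weights and dispersions are multiples of $N^{-2}$ not exceeding $N$. Stop at the first one that satisfies
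\begin{equation}\label{eq:test}
\bigl|P_\theta(E(u,r))-\hat P_n(E(u,r))\bigr|\le1/N\qquad(u\in C,\ 0\le r\le N).
\end{equation}
Call it $\hat\theta^{(n,0)}$ and set $\hat k=m$.

\item[\bf 3] For $t=1,2,\dots$, obtain $\hat\theta^{(n,t)}=(\pi'_g,\lambda'_g,\rho'_g)_g$ from $\hat\theta^{(n,t-1)}=(\pi_g,\lambda_g,\rho_g)_g$ as follows.
\begin{enumerate}
\item[\bf 3.1] Compute $\zeta_{ig}=\pi_gq(s_i;\lambda_g,\rho_g)/p_{\hat\theta^{(n,t-1)}}(s_i)$.
\item[\bf 3.2] Compute
\[
\pi'_g=\frac1n\sum_i\zeta_{ig},\quad
\lambda'_g=\arg\max_{\lambda\in C}\sum_i\zeta_{ig}\log q(s_i;\lambda,\rho_g),\quad
\rho'_g=\frac{\sum_i\zeta_{ig}d(s_i,\lambda'_g)}{\sum_i\zeta_{ig}}.
\]
\end{enumerate}
\end{enumerate}

Ties are broken by a fixed rule. If the search fails or an update gives a zero dispersion, a fixed parameter is returned. Step~3 is the iteration of Lemma~2 in~\cite{KHA}, except that the maximization over the infinite set $A^*$ is replaced by a comparison of at most $N$ strings.

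\subsection{Accuracy of the initial value}

\begin{theorem}\label{thm:init}
Let $\theta^*\in\Theta_k$ be admissible. There is a constant $B\ge2$ such that, for all $N\ge B$ and all $n$, with probability at least $1-5N\exp(-n/(8N^2))$,
\[
\hat k=k,\qquad \hat\lambda_g^{(n,0)}=\lambda_g^*\quad(g=1,\dots,k),\qquad
\|\hat\theta^{(n,0)}-\theta^*\|\le B/N.
\]
If $d$ is standard, $B$ can be chosen to depend only on $d$, $a$, and $(\pi_g^*,\rho_g^*)_{g=1}^k$, and not on the locations.
\end{theorem}

Thus $O(\eta^{-2}\log(1/(\eta\delta)))$ observations suffice to find $k$ and all locations exactly, and the remaining parameters to within $\eta$, with probability $1-\delta$. For a standard distance, one bound serves for location strings of all lengths, including locations that differ in a single letter.

\subsection{Strong consistency and convergence to the maximum likelihood estimate}

Let $\phi=(\pi_1,\dots,\pi_{k-1},\rho_1,\dots,\rho_k)$ be the continuous part of the parameter. Let $I$ be the Fisher information matrix of $\phi$ at $\phi^*$, with the locations fixed at their true values. The following is our main result.

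\begin{theorem}\label{thm:main}
Let $\theta^*\in\Theta_k$ be admissible, and let $N=N_n$ satisfy $N_n\to\infty$ and $N_n^2\log n/n\to0$. There is $\beta\in(0,1)$ such that, with probability one, the following hold for all sufficiently large $n$.

(a) We have $\hat k=k$ and $\hat\lambda_g^{(n,t)}=\lambda_g^*$ for all $g$ and all $t\ge0$. Moreover, $\sup_{t\ge0}\|\hat\theta^{(n,t)}-\theta^*\|\to0$ as $n\to\infty$.

(b) Every iteration is an exact EM iteration: Step~3.2 maximizes the expected complete log likelihood over all weights, all dispersions, and all locations in $A^*$.

(c) The likelihood has a unique maximizer $\check\theta^{(n)}$ on $\Theta_1\cup\dots\cup\Theta_k$. It has the true locations, and $\|\hat\theta^{(n,t)}-\check\theta^{(n)}\|\le\beta^t$ for all $t\ge0$.

Furthermore, $I$ is nonsingular, and if $t_n/\log n\to\infty$, then $\sqrt n(\hat\phi^{(n,t_n)}-\phi^*)$ converges in distribution to the normal distribution with mean zero and covariance $I^{-1}$.
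\end{theorem}

For distances of edit type, the theorem places no condition on $\theta^*$. For $d_{H'}$, it covers all of $\Theta_k$ for exactly those $k$ for which a consistent estimator on $\Theta_k$ exists. Parts~(a) and~(b) are the counterparts of Theorems~2 and~3 of~\cite{KHA}. The last assertion says that the estimator attains the information bound of the model in which $k$ and the locations are known.

\section{String clustering based on the estimated mixture}
\label{sec:clust}

For $\theta\in\Theta_k$, let $G_\theta(s)$ be an index $g$ that maximizes $\pi_gq(s;\lambda_g,\rho_g)$. This is the clustering rule of~\cite{KHA}. Its probability of misclassification is
\[
R(\theta)=1-\sum_s\pi^*_{G_\theta(s)}\,q\bigl(s;\lambda^*_{G_\theta(s)},\rho^*_{G_\theta(s)}\bigr).
\]
The value $R^*=R(\theta^*)$ is the least possible for any rule. Equality $R(\theta)=R^*$ means that $G_\theta$ maximizes the true posterior probability at every string in $A^*$.

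\begin{corollary}\label{cor:clust}
(a) Under the conditions of Theorem~\ref{thm:init}, $R(\hat\theta^{(n,0)})-R^*\le2B/N$ with the probability stated there.

(b) Under the conditions of Theorem~\ref{thm:main}, if $t_n/\log n\to\infty$, then $\sqrt n\,(R(\hat\theta^{(n,t_n)})-R^*)\to0$ in probability.

(c) Under the conditions of Theorem~\ref{thm:main}, if only one component has the largest dispersion, then with probability one, $R(\hat\theta^{(n,t)})=R^*$ for all sufficiently large $n$ and all $t\ge0$.
\end{corollary}

\section{Concluding remarks}

We have shown that every finite Laplace-like mixture can be estimated consistently and efficiently under the usual edit distances, and that the same holds under the extended Hamming distance up to the sharp bound of $2a+1$ components. The difference has a combinatorial source. Under $d_{H'}$, a long string is compared with the locations only through a bounded prefix, and the indicators of prefixes satisfy linear relations. Under an edit distance, a long string can omit one prescribed subsequence while containing all others of at most the same length.

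Some questions remain. The constant $B$ comes from a compactness argument and is not explicit. Uniformity in the locations is proved for the initial value, but not for the sample size from which Theorem~\ref{thm:main} holds. Step~2 eventually examines at most $kN^{6k}$ parameters, which is polylogarithmic in $n$ for $N_n=\lceil\log n\rceil$ but exponential in $k$. Finally, evaluating the model requires sphere sizes, and for edit distances we do not claim a running time polynomial in the string length.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A\arabic{subsection}}

\subsection{Spheres of strings}
\label{app:spheres}

The first lemma consists of elementary counts, which we include for completeness. The number of supersequences is classical~\cite{CS}, and volumes of balls of strings are studied in~\cite{KH}. We set $\gamma=2-1/a$.

\begin{lemma}\label{lem:size}
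Let $|\lambda|=\ell$.

(a) If $d$ is of edit type, then $|E(\lambda,r)|=\sum_{i=0}^r\binom{\ell+r}{i}(a-1)^i$, and $S_\lambda(r)/a^{\ell+r}\to1$ as $r\to\infty$.

(b) If $d=d_{H'}$, then
\begin{equation}\label{eq:size}
S_\lambda(r)=\sum_{i=0}^r\binom\ell i(a-1)^ia^{r-i}+\sum_{i=1}^{\min\{r,\ell\}}\binom{\ell-i}{r-i}(a-1)^{r-i}.
\end{equation}
The number $\varepsilon_{\ell,r}=1/S_\lambda(r)-a^{-r}\gamma^{-\ell}$ is zero for $r>\ell$. If $\ell\ge1$, it is nonzero for $0\le r\le\ell$, and $\varepsilon_{\ell,\ell}<0<\varepsilon_{\ell,0}$.
\end{lemma}

{\bf Proof.}
(a) Match $\lambda$ greedily from the left in a string of length $m$. For $i<\ell$, exactly $\binom mi(a-1)^{m-i}$ strings give exactly $i$ matches. Hence $\sum_{i<\ell}\binom mi(a-1)^{m-i}=o(a^m)$ strings of length $m$ do not contain $\lambda$ as a subsequence. Subtracting this from $a^m$ gives the formula. A string in $\partial U(\lambda,r)\setminus E(\lambda,r)$ has length at most $\ell+r$ and does not contain $\lambda$. There are $o(a^{\ell+r})$ such strings, which gives the limit.

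(b) The two sums count the strings of length at least $\ell$ and less than $\ell$, respectively. For $r\ge\ell$, the first sum equals $a^r\gamma^\ell$. The second is zero for $r>\ell$ and positive for $r=\ell\ge1$. For $r<\ell$, the number $a^r\gamma^\ell=(2a-1)^\ell/a^{\ell-r}$ is not an integer. Finally, $\varepsilon_{\ell,0}=1-\gamma^{-\ell}$.
\qed

In both cases, $S_\lambda(r)/a^r$ is bounded above and away from zero for fixed $\lambda$. Therefore,
\begin{equation}\label{eq:logq}
\log q(s;\lambda,\rho)=|s|\log(x/a)+O(1),
\end{equation}
uniformly in $s$ and locally uniformly in $\rho>0$. Also, $(r+1)(1-x)x^r\le1$ implies
\begin{equation}\label{eq:vanish}
q(s;\lambda,\rho)\le\min\Bigl\{1-x,\ \frac1{d(s,\lambda)+1}\Bigr\}.
\end{equation}

The next lemma is the source of the uniformity in Theorem~\ref{thm:init}. Let $\Pi_{v,r}$ be the uniform distribution on $\partial U(v,r)$. We call a sequence $v=(v_j)$ of strings \emph{short} if it is constant and \emph{long} if $|v_j|\to\infty$.

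\begin{lemma}\label{lem:long}
Let $d$ be standard. Let $\mathcal V$ be a finite set of sequences, each short or long, such that distinct members differ for every $j$ and the ordering of their lengths does not depend on $j$. Let
\[
\Lambda_j=\sum_{v\in\mathcal V}\sum_{r\ge0}c_j(v,r)\Pi_{v_j,r},
\]
where $\sup_j\sum_{v,r}|c_j(v,r)|<\infty$ and $c_j(v,r)\to c(v,r)$ for all $v,r$. If $\Lambda_j(E(u_j,r))\to0$ for every long $u\in\mathcal V$ and every $r$, then $c(u,r)=0$ for every long $u$ and every $r$.
\end{lemma}

{\bf Proof.}
{\bf (Step 1)} Fix $r$, and let $u$ be a string of length $\ell\to\infty$. We claim that $\Pi_{u,r}(E(u,r))$ is bounded away from zero, and that
\begin{equation}\label{eq:small}
\Pi_{v,r'}(E(u,r))=O(1/\ell)
\end{equation}
uniformly over all $(v,r')$ with $r'>r$, and over all $(v,r')$ with $r'=r$, $v\ne u$, and $|v|\le\ell$.

The size of $E(u,r)$ is of exact order $\ell^r$. Every standard distance is at least $d_{DL}$, under which a string of length $m$ has $O(m+1)$ neighbors. Hence $S_u(r)=O(\ell^r)$, which proves the first claim.

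For $i\le r'$, we have $S_v(r')\ge2^{-i}\binom{|v|+r'}{i}$. For edit type, this follows from Lemma~\ref{lem:size}(a). For $d_{H'}$, it follows from (\ref{eq:size}) and
\[
\binom{|v|+r'}i=\sum_{m\le i}\binom{|v|}m\binom{r'}{i-m}\le2^i\sum_{m\le i}\binom{|v|}m2^{r'-m}.
\]
If $\partial U(v,r')$ meets $E(u,r)$, then $|v|+r'\ge\ell$, so $S_v(r')\ge2^{-i}\binom\ell i$. Taking $i=r+1$ proves (\ref{eq:small}) for $r'>r$.

For $r'=r$, we take $i=r$, and it suffices to show that $E(u,r)\cap\partial U(v,r)$ has $O(\ell^{r-1})$ elements. This set is empty for $r=0$. Let $r\ge1$, and let $s$ belong to it.

Suppose that $d$ is of edit type. Then $|v|=\ell$ and $v\preceq s$. Write $u=wbu'$ and $v=wb'v'$ with letters $b\ne b'$, and let $b''$ be the letter of $s$ that follows its shortest prefix containing $w$. If $b''\ne b$, then $wb''bu'\preceq s$; otherwise, $wb''b'v'\preceq s$. Thus $s$ contains one of at most $2a$ strings of length $\ell+1$, and Lemma~\ref{lem:size}(a) gives the bound.

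Suppose that $d=d_{H'}$. If $|v|<\ell$, then $s$ arises from $v$ by making at most $r-1$ substitutions and appending at most $r$ letters. If $|v|=\ell$, fix a site where $u$ and $v$ differ. Then $s$ arises from $u$ or from $v$ by $r$ substitutions, one of them at that site. Both cases give $O(\ell^{r-1})$ strings.

{\bf (Step 2)} Suppose that the conclusion fails. Take the least $r$ such that $c(u,r)\ne0$ for some long $u$, and a longest such $u$. Consider the terms of $\Lambda_j(E(u_j,r))$. Those of radius $r'>r$ contribute $o(1)$ in total by (\ref{eq:small}). Finitely many terms remain. Those with short $v$ are eventually zero. Those with long $v$ and either $r'<r$ or $|v_j|>|u_j|$ have coefficients tending to zero. All other terms with $v\ne u$ tend to zero by (\ref{eq:small}). The only term left is $c_j(u,r)\Pi_{u_j,r}(E(u_j,r))$, which stays away from zero. This is a contradiction.
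\qed

\subsection{Linear relations under the extended Hamming distance}
\label{app:relations}

In this subsection, $d=d_{H'}$. For $|\lambda|\le L$, let $[\lambda]$ be the set of strings in $A^L$ with prefix $\lambda$. We repeatedly use the following fact.

\begin{quote}
(F) If $\sum_{|\lambda|\le L}e_\lambda\one_{[\lambda]}=0$ and $e\ne0$, then $e$ takes both signs. Moreover, any longest string in the support of $e$ has the form $\nu b$ with $b\in A$, and $e$ is constant on $\nu A$.
\end{quote}
The first assertion is clear and shows that a longest string is nonempty. For the second, compare the values of the sum at $\nu bw$ and $\nu b'w$. In particular, the support has at least $a+1$ elements.

Set $y=x/a$ and $\kappa(x)=(a/x+a-1)/\gamma$. Consider the $a\times a$ stochastic matrix with diagonal entries $1/(1+(a-1)y)$ and other entries $y/(1+(a-1)y)$. Let $K_x$ be its $L$-fold Kronecker power, acting on functions on $A^L$. It is invertible because $y<1$. If $|s|\ge L\ge|\lambda|$ and $u\in A^L$ is the prefix of $s$, then
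\[
(K_x\one_{[\lambda]})(u)=(1+(a-1)y)^{-|\lambda|}\,y^{d(s,\lambda)-|s|+|\lambda|}.
\]
By the definition of $\varepsilon_{\ell,r}$, it follows that
\begin{equation}\label{eq:split}
f_{\lambda,x}(s)=y^{|s|}\kappa(x)^{|\lambda|}(K_x\one_{[\lambda]})(u)+\varepsilon_{|\lambda|,d(s,\lambda)}\,x^{d(s,\lambda)}.
\end{equation}

\begin{lemma}\label{lem:rel}
Suppose that
\begin{equation}\label{eq:rel}
\sum_{\lambda,x}(c_{\lambda,x}+c'_{\lambda,x}\partial_x)f_{\lambda,x}+h=0,
\end{equation}
where the sum is finite, $|\lambda|\le L$, $0<x<1$, and $h$ has finite support. Put $M_r(\lambda)=\sum_x(c_{\lambda,x}+c'_{\lambda,x}\partial_x)x^r$.

(a) For each $x$, the following functions on $A^L$ are zero:
\[
F'_x=\sum_\lambda c'_{\lambda,x}\kappa(x)^{|\lambda|}\one_{[\lambda]},\qquad
F_x=\sum_\lambda\bigl\{(c_{\lambda,x}+c'_{\lambda,x}\partial_x)\kappa(x)^{|\lambda|}\bigr\}\one_{[\lambda]}.
\]

(b) If $|s|\ge L$, then $h(s)=-\sum_\lambda\varepsilon_{|\lambda|,d(s,\lambda)}M_{d(s,\lambda)}(\lambda)$.

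(c) Let $L\ge1$, and let $s$ have the prefix $\lambda\in A^L$. If $|s|=2L$, then $h(s)=-\varepsilon_{L,L}M_L(\lambda)$. If $|s|=2L-1$ and $M_L$ vanishes on $A^L$, then $h(s)=-\varepsilon_{L,L-1}M_{L-1}(\lambda)$.
\end{lemma}

{\bf Proof.}
The first terms in (\ref{eq:split}) contribute
\[
\sum_x(x/a)^{|s|}\Bigl\{K_xF_x+(\partial_xK_x)F'_x+\frac{|s|}xK_xF'_x\Bigr\}(u)
\]
to (\ref{eq:rel}). All other contributions vanish for large $|s|$. The sequences $(x/a)^m$ and $m(x/a)^m$, for distinct $x$, are linearly independent on every tail of the integers. Since $K_x$ is invertible, we obtain first $F'_x=0$ and then $F_x=0$. This proves (a), and the remaining terms give (b).

A location $\lambda'$ contributes to (b) only if $|s|-|\lambda'|\le d(s,\lambda')\le|\lambda'|$. For $|s|=2L$, this forces $\lambda'=\lambda$. For $|s|=2L-1$, it forces $|\lambda'|=L$, and then either $\lambda'=\lambda$ or $d(s,\lambda')=L$. This proves (c).
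\qed

\subsection{Proofs of the results}
\label{app:proofs}

{\bf Proof of Theorem~\ref{thm:edit}.}
{\bf (Step 1)} Suppose that some $w_g$ is nonzero, and discard the zero polynomials. Let $x$ be the largest $x_g$, and let $D$ be the largest degree of $w_g$ among the indices with $x_g=x$. For these indices, let $c_{\lambda_g}$ be the coefficient of degree $D$ in $w_g$. Set $c_\lambda=0$ for all other $\lambda$. Then $c\ne0$.

Put $\delta(s,\lambda)=d(s,\lambda)-|s|+|\lambda|$. This is an integer between $0$ and $2|\lambda|$, and it is zero exactly when $\lambda\preceq s$. By Lemma~\ref{lem:size}(a), for fixed $(\lambda,x')$,
\[
f_{\lambda,x'}(s)=(x'/a)^{|s|}\,(x')^{-|\lambda|}(x'/a)^{\delta(s,\lambda)}(1+o(1))\qquad(|s|\to\infty).
\]
Dividing the assumed relation by $|s|^D(x/a)^{|s|}$ shows that
\[
H(s)=\sum_\lambda c_\lambda x^{-|\lambda|}(x/a)^{\delta(s,\lambda)}
\]
tends to zero as $|s|\to\infty$. Since $H$ takes finitely many values, $H(s)=0$ for all sufficiently long $s$. Choosing a long string that contains every $\lambda$ in the support of $c$ gives
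\begin{equation}\label{eq:sum0}
\sum_\lambda c_\lambda x^{-|\lambda|}=0.
\end{equation}

{\bf (Step 2)} Let $\mu=b_1\cdots b_L$ be a longest string with $c_\mu\ne0$. By (\ref{eq:sum0}), $L\ge1$. Let $W_i$ be a string listing the letters of $A\setminus\{b_i\}$, and for $j\ge2$, set
\[
s=W_1^j\,b_1\,W_2^j\,b_2\cdots W_{L-1}^j\,b_{L-1}\,W_L^j.
\]
Greedy matching of $\mu$ uses the displayed letters $b_1,\dots,b_{L-1}$ and then fails, so $\mu\not\preceq s$.

Every other string $\lambda$ with $|\lambda|\le L$ is a subsequence of $s$. Indeed, each of the $L-1$ disjoint blocks $W_ib_i$ contains all letters, which settles $|\lambda|<L$. If $|\lambda|=L$, let $i$ be the first site where $\lambda$ differs from $\mu$. Match the first $i-1$ letters with $b_1,\dots,b_{i-1}$, the $i$-th letter in the first copy of $W_i$, and the remaining $L-i$ letters in the blocks $W_ib_i,\dots,W_{L-1}b_{L-1}$.

Therefore, (\ref{eq:sum0}) gives $H(s)=c_\mu x^{-L}\{(x/a)^{\delta(s,\mu)}-1\}\ne0$. For large $j$, this contradicts Step~1. The assertion on injectivity is the case of constant polynomials.
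\qed

{\bf Proof of Proposition~\ref{prop:adm}.}
For edit type, (b) is contained in Theorem~\ref{thm:edit}. In (a), the terms with $x=0$ have finite support. Hence the terms with $x>0$ agree by Theorem~\ref{thm:edit}, and no term with $x=0$ can remain. From now on, $d=d_{H'}$.

{\bf (Step 1)} We prove (b). Since $x\,\partial_xf_{\lambda,x}=d(\cdot,\lambda)f_{\lambda,x}$, a nontrivial relation has the form (\ref{eq:rel}) with $h=0$. For each $x$ that occurs, one of the two sums in Lemma~\ref{lem:rel}(a) has a nonzero coefficient. By (F), at least $a+1$ components of $\theta$, including a sibling family, have this value of $x$. Admissibility then requires $k\le2a+1$, so only one $x$ occurs. Let $L\ge1$ be the greatest length of a location that occurs. For $|\lambda|=L$, Lemma~\ref{lem:rel}(c) gives
\[
xc_{\lambda,x}+Lc'_{\lambda,x}=xc_{\lambda,x}+(L-1)c'_{\lambda,x}=0.
\]
Both coefficients vanish, contrary to the choice of $L$.

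{\bf (Step 2)} We turn to (a). Subtracting the defining representation from another one gives
\begin{equation}\label{eq:diff}
\sum_{\lambda,\,x>0}c_{\lambda,x}f_{\lambda,x}+h=0,
\end{equation}
where $h\ge0$ collects the point masses. Let $n_-$ be the number of negative coefficients, and let $n_+$ be the number of positive coefficients plus the size of the support of $h$. Then $n_+,n_-\le k$, and every negative coefficient belongs to a component of $\theta$. If $c=0$, then $h=0$ and we are done. Assume that $c\ne0$. Let $L$ be the greatest length of a location with a nonzero coefficient. By Lemma~\ref{lem:rel}(a) and (F), $L\ge1$, both signs occur for each $x$ that occurs, and $c_{\nu b,x}$ is independent of $b\in A$ whenever $|\nu|=L-1$.

Suppose first that $\theta$ has no sibling family. Apply Lemma~\ref{lem:rel}(a) with a length bound large enough for all locations in both representations. For each $x>0$, the two representations yield two ways of writing one function as a positive combination of indicators $\one_{[\lambda]}$. If such a combination uses all of $\nu A$, subtract the least of these $a$ coefficients from each of them and add it to the coefficient of $\nu$. This preserves the function and does not increase the number of terms. Doing so in order of decreasing $|\nu|$ produces a combination that uses no complete set $\nu A$. By (F), a function has only one combination of this kind, so it is the one given by $\theta$.

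Hence the other representation has at least as many terms as $\theta$ for each $x>0$. It has at most $k$ terms, so $h=0$. Lemma~\ref{lem:rel}(c) now gives $M_L=0$ on $A^L$, so some $c_{\nu b,x}$ with $|\nu b|=L$ is negative. It is then negative for every $b$, and $\theta$ has a sibling family. This is a contradiction.

{\bf (Step 3)} It remains to exclude $n_+,n_-\le2a+1$. We first record an identity. Suppose that the only locations in the sum in (\ref{eq:diff}) are $\nu$ and the elements of $\nu A$, and write $c_x=c_{\nu b,x}$. Lemma~\ref{lem:rel}(a) gives $c_{\nu,x}=-\kappa(x)c_x$. We have $\sum_sf_{\lambda,x}(s)=1/(1-x)$ and $a-\kappa(x)=-a(1-x)/(\gamma x)$. Summing (\ref{eq:diff}) over $s$ therefore yields
\begin{equation}\label{eq:mass}
\frac a\gamma\sum_x\frac{c_x}x=\sum_sh(s)\ge0.
\end{equation}

Returning to the general case, suppose that $M_L(\nu b)\ne0$ for some $|\nu|=L-1$. By Lemma~\ref{lem:rel}(c), $h$ is positive on the $a^{L+1}$ strings of length $2L$ with prefix $\nu$, and $M_L(\nu b)>0$ because $\varepsilon_{L,L}<0$. Thus, for some $x$, all $a$ coefficients $c_{\nu b,x}$ are positive. This gives $n_+\ge a^2+a\ge2a+2$, a contradiction. Hence $M_L=0$ on $A^L$.

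Next, suppose that $M_{L-1}(\nu b)\ne0$ for some $|\nu|=L-1$, and write $c_x=c_{\nu b,x}$. Then $h$ is positive on the $a^L$ strings of length $2L-1$ with prefix $\nu$. Since $M_L(\nu b)=0$, there are $x_+$ and $x_-$ with $c_{x_+}>0>c_{x_-}$. The value $x_+$ supplies at least $a$ positive coefficients, and every other value that occurs supplies at least one. Thus $n_+\le2a+1$ forces $L=1$, with only $x_+$ and $x_-$ occurring. Now $c_{x_+}x_++c_{x_-}x_-=0$, and $c_{x_+}+c_{x_-}<0$ because $\varepsilon_{1,0}>0$. It follows that $|c_{x_-}|>c_{x_+}$ and $x_-<x_+$, which contradicts (\ref{eq:mass}). Hence $M_{L-1}=0$ on $A^L$ as well.

{\bf (Step 4)} Choose $\nu$ of length $L-1$ such that the numbers $c_x=c_{\nu b,x}$ are not all zero. By Step~3, $\sum_xc_xx^{L-1}(x-x_0)=0$ for every real $x_0$. Therefore $c_x$ changes sign at least twice as $x$ increases. Choose $x_1<x_2<x_3$ at which its signs are $\varsigma,-\varsigma,\varsigma$.

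There are $2a$ coefficients of sign $\varsigma$ on $\nu A\times\{x_1,x_3\}$, and at least one more at some $(\mu,x_2)$. These must be all the coefficients of sign $\varsigma$. In particular, no fourth value of $x$ occurs. For each $x$, Lemma~\ref{lem:rel}(a) shows that the sets $[\lambda]$ with positive coefficients have the same union as those with negative coefficients. At $x_1$ and at $x_3$, this union is $[\nu]$, so the only location of sign $-\varsigma$ is $\nu$. At $x_2$, the union is $[\mu]$, so $\mu$ is a prefix of $\nu$.

If $\mu=\nu$, then (\ref{eq:mass}) applies. The numbers $e_i=c_{x_i}x_i^{L-1}$ satisfy $\sum_ie_i=\sum_ie_ix_i=0$. By the strict convexity of $x^{-L}$, the sum $\sum_ic_{x_i}/x_i=\sum_ie_ix_i^{-L}$ is nonzero and has sign $\varsigma$. Hence $\varsigma$ is positive and $h\ne0$. This gives $n_+\ge2a+2$, a contradiction.

If $\mu\ne\nu$, let $\mu b_0$ be a prefix of $\nu$, with $b_0\in A$. At $x_2$, at most $2a-1$ locations have sign $-\varsigma$. They are proper extensions of $\mu$, their sets cover $[\mu]$, and they include $\nu A$. Each of the $a-1$ sets $[\mu b]$ with $b\ne b_0$ requires at least one further location. Consequently, the further locations are exactly these strings $\mu b$, and $\nu=\mu b_0$. There are now $2a+1$ coefficients of each sign, so $h=0$. Also, $L\ge2$.

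Take $b\ne b_0$ and a string $s$ of length $2L-2\ge L$ with prefix $\mu b$, and apply Lemma~\ref{lem:rel}(b). The locations in $\nu A$ are at distance $L-1$ or $L$ from $s$ and contribute nothing by Step~3. Every other location $\lambda\ne\mu b$ that occurs has $d(s,\lambda)=L>|\lambda|$. Thus
\[
0=\varepsilon_{L-1,L-1}\,c_{\mu b,x_2}\,x_2^{L-1},
\]
which contradicts Lemma~\ref{lem:size}(b).
\qed

{\bf Proof of Theorem~\ref{thm:ham}.}
Injectivity for $k\le2a+1$ follows from Proposition~\ref{prop:adm}(a). For the converse, choose $0<x_1<\dots<x_4<1$ and put $c_i=x_i/\prod_{j\ne i}(x_i-x_j)$. These numbers alternate in sign. A third divided difference annihilates quadratics, so $\sum_ic_ix_i^r=0$ for $r=-1,0,1$. We claim that
\begin{equation}\label{eq:counter}
\sum_{i=1}^4c_i\Bigl(\sum_{b\in A}f_{b,x_i}-\kappa(x_i)f_{o,x_i}\Bigr)=0.
\end{equation}
For $s\ne o$, use (\ref{eq:split}) with $L=1$. The first terms cancel for each $i$, and the remaining terms are multiples of $\sum_ic_i$ and $\sum_ic_ix_i$. At $s=o$, the value is $\sum_ic_i(x_i/2-\kappa(x_i))=0$. This proves the claim.

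Equation~(\ref{eq:counter}) has $2a+2$ terms of each sign. Moving the negative terms to the other side and normalizing gives two different parameters in $\Theta_{2a+2}$ with the same distribution. Adding common components treats every larger $k$.
\qed

{\bf Proof of Theorem~\ref{thm:init}.}
{\bf (Step 1)} The Dvoretzky--Kiefer--Wolfowitz--Massart inequality~\cite{Ma} states that the empirical distribution function of $n$ independent, identically distributed real variables is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2n\eta^2}$. Label a countable family of disjoint sets by integers and take $\eta=1/(4N)$. We obtain $|\hat P_n(E)-P^*(E)|\le1/(2N)$ for all sets $E$ in the family, except with probability at most $2e^{-n/(8N^2)}$.

Apply this to the family of singletons, and to the family $\{E(u,r):r\ge0\}$ for each of the at most $2N$ strings with $p^*(u)\ge1/(2N)$. All these bounds hold with probability at least $1-5Ne^{-n/(8N^2)}$. On this event,
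\begin{equation}\label{eq:C}
\{s:p^*(s)\ge3/(2N)\}\subset C\subset\{s:p^*(s)\ge1/(2N)\}.
\end{equation}
Let $N$ be large in terms of the true weights and dispersions. Then $C$ contains the true locations, and rounding $\theta^*$ gives a grid point of $\Theta_k$ within $3kN^{-2}$ of $\theta^*$. By (\ref{eq:lip}), this point satisfies (\ref{eq:test}). The search therefore returns some $\theta$ with at most $k$ components and with locations in $C$, such that
\begin{equation}\label{eq:close}
|P_\theta(E(u,r))-P^*(E(u,r))|\le3/(2N)\qquad(u\in C,\ 0\le r\le N).
\end{equation}

{\bf (Step 2)} We show that these deterministic properties imply the conclusion for some $B$. Otherwise, there are $N_j\ge j$, sets $C_j$, and parameters $\theta_j,\theta_j^*$ with these properties for which the conclusion fails with $B=j$. For a standard distance, the $\theta^*_j$ are admissible and have the given weights and dispersions, but their locations may vary. For any other distance, $\theta_j^*=\theta^*$. We call the components of $\theta_j^*$ true and those of $\theta_j$ fitted.

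Pass to a subsequence along which the number of fitted components is constant and $(\pi_{g,j},x_{g,j})\to(\bar\pi_g,\bar x_g)\in[0,1]^2$. We may also assume that every sequence of true or fitted locations is short or long, that any two either always agree or always differ, and that the ordering of their lengths is constant. Let $k'$ be the number of short true components. All the locations lie in $C_j$ for large $j$.

{\bf (Step 3)} If $k'<k$, then $d$ is standard. By (\ref{eq:close}), Lemma~\ref{lem:long} applies to $P_{\theta_j}-P_{\theta_j^*}$, whose coefficients have absolute sum at most two. For each long location $u$, it gives
\[
\sum_{g\text{ fitted at }u}\bar\pi_g(1-\bar x_g)\bar x_g^{\,r}
=\sum_{g\text{ true at }u}\pi^*_g(1-x_g^*)(x_g^*)^r\qquad(r\ge0).
\]
The sequences $(x^r)_{r\ge0}$ for distinct $x\in[0,1]$ are linearly independent. Hence each long true component corresponds to a nonempty group of fitted components with the same location, the same limiting dispersion, and the same limiting total weight. These groups are disjoint. Thus at most $k'$ fitted components are short, which is also trivially true if $k'=k$.

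Suppose that $k'\ge1$, and fix $s$. Then $p_{\theta_j^*}(s)$ is bounded away from zero, so $s\in C_j$ eventually by (\ref{eq:C}). Equation~(\ref{eq:close}) with $r=0$ gives $p_{\theta_j}(s)-p_{\theta_j^*}(s)\to0$. By (\ref{eq:vanish}), long components and components with $\bar x_g=1$ disappear in the limit. The short part of the true mixture therefore equals a positive combination of at most $k'$ functions $f_{\lambda,\bar x_g}$ with $\bar x_g<1$. After normalization, this short part is admissible. By Proposition~\ref{prop:adm}(a), there are exactly $k'$ short fitted components, and they converge to the short true components.

In every case, each group above must consist of one component. After relabeling, $\theta_j$ has $k$ components and the same locations as $\theta_j^*$, and $\eta_j=\|\theta_j-\theta_j^*\|\to0$. Since the conclusion fails with $B=j$, we have $N_j\eta_j\to\infty$.

{\bf (Step 4)} Along a further subsequence, the differences of the weights and dispersions, divided by $\eta_j$, converge to a nonzero vector $(\dot\pi_g,\dot\rho_g)_g$. Put $\Lambda_j=(P_{\theta_j}-P_{\theta_j^*})/\eta_j$. By the mean value theorem, the contribution of component $g$ to the coefficient of radius $r$ is $O((r+1)x_0^r)$ for some $x_0<1$, uniformly for large $j$. It converges to $w_g(r)(x_g^*)^r$, where
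\begin{equation}\label{eq:w}
w_g(r)=(1-x_g^*)\Bigl\{\dot\pi_g+\pi_g^*\dot\rho_g\frac{r-\rho_g^*}{\rho_g^*(\rho_g^*+1)}\Bigr\}.
\end{equation}
By (\ref{eq:close}), $\Lambda_j(E(u_j,r))\to0$ for every location $u$ and every $r$.

If $k'<k$, Lemma~\ref{lem:long} gives $\sum_{g\text{ at }u}w_g(r)(x_g^*)^r=0$ for each long $u$ and all $r$. Components at the same location have distinct dispersions, so $w_g=0$ for every long component. If $k'\ge1$, we also have $\Lambda_j(\{s\})\to0$ for each fixed $s$. The contribution of the long components tends to zero, because their distances from $s$ tend to infinity. Thus $\sum_{g\text{ short}}w_g(d(s,\lambda_g^*))f_{\lambda_g^*,x_g^*}(s)=0$ for all $s$. Proposition~\ref{prop:adm}(b) gives $w_g=0$ for the short components as well. Hence $(\dot\pi_g,\dot\rho_g)_g=0$, a contradiction.
\qed

{\bf Proof of Theorem~\ref{thm:main}.}
The failure probabilities in Theorem~\ref{thm:init} are summable in $n$. By the Borel--Cantelli lemma, almost surely, for all large $n$, the set $C$ contains the true locations and $\hat\theta^{(n,0)}$ has $k$ components with these locations; also, $\hat\phi^{(n,0)}\to\phi^*$. The strong law of large numbers and Scheff\'e's lemma give, almost surely,
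\begin{equation}\label{eq:slln}
\sum_s(1+|s|)^2|\hat p_n(s)-p^*(s)|\to0.
\end{equation}
In Steps~1 to~4, we fix a sample path with these properties.

{\bf (Step 1)} Let $X$ be the one-point compactification of $A^*\times[0,1)$. Put $q_z=(1-x)f_{\lambda,x}$ for $z=(\lambda,x)$, and $q_\infty=0$. By (\ref{eq:vanish}), $q_z(s)$ is continuous in $z\in X$. The likelihood therefore attains its maximum on the compact product of the closed weight simplex and $X^k$.

Take a convergent sequence of maximizers $\theta_j\to\bar\theta$ for sample sizes $n_j\to\infty$. All log probabilities are nonpositive, and $p^*$ is positive everywhere. Fatou's lemma, (\ref{eq:logq}), and (\ref{eq:slln}) give
\[
\sum_sp^*\log p_{\bar\theta}\ \ge\ \limsup_j\sum_s\hat p_{n_j}\log p_{\theta_j}\ \ge\ \lim_j\sum_s\hat p_{n_j}\log p^*=\sum_sp^*\log p^*>-\infty.
\]
Since $p_{\bar\theta}$ has total mass at most one, Gibbs' inequality yields $p_{\bar\theta}=p^*$. Proposition~\ref{prop:adm}(a) then yields $\bar\theta=\theta^*$. As $A^*$ is discrete, for large $n$ all maximizers lie in $\Theta_k$ and have the true locations, and their continuous parts converge to $\phi^*$.

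{\bf (Step 2)} Let $\zeta_g(s;\phi)$ be the posterior probability of component $g$ under $\phi$ and the true locations. Put
\[
Q_{n,g}(z;\phi)=\sum_s\hat p_n(s)\zeta_g(s;\phi)\log q_z(s).
\]
We claim that, for all large $n$ and all $\phi$ in some neighborhood of $\phi^*$,
\begin{equation}\label{eq:mstep}
Q_{n,g}((\lambda,x);\phi)<Q_{n,g}((\lambda_g^*,x_g);\phi)\qquad(\lambda\ne\lambda_g^*,\ 0<x<1).
\end{equation}
Otherwise, for some $g$, there are violations with $n_j\to\infty$, $\phi_j\to\phi^*$, and $z_j\to z\in X$. The function $q_z$ is zero or has a mode other than $\lambda_g^*$, so it differs from $q_g^*=q(\cdot;\lambda_g^*,\rho_g^*)$. By Fatou's lemma and Gibbs' inequality, the upper limit of the left-hand side is at most
\[
\pi_g^*\sum_sq_g^*\log q_z<\pi_g^*\sum_sq_g^*\log q_g^*.
\]
By (\ref{eq:logq}) and (\ref{eq:slln}), the right-hand side of (\ref{eq:mstep}) converges to the last expression. This contradiction proves the claim.

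From such a parameter, Step~3.2 of the algorithm keeps the true locations and maps $\phi$ to $T_n(\phi)=\phi'$, where
\[
\pi_g'=\sum_s\hat p_n(s)\zeta_g(s;\phi),\qquad
\rho_g'=\frac1{\pi_g'}\sum_s\hat p_n(s)\zeta_g(s;\phi)\,d(s,\lambda_g^*).
\]
These values maximize the expected complete log likelihood for the true locations. By (\ref{eq:mstep}), they give its maximum over all locations.

{\bf (Step 3)} Put $\xi_g(s;\phi)=\nabla_\phi\log(\pi_gq(s;\lambda_g^*,\rho_g))$. The score of the mixture is $\bar\xi=\sum_g\zeta_g\xi_g$, and $\nabla\zeta_g=\zeta_g(\xi_g-\bar\xi)$. Near $\phi^*$, both $\xi_g$ and its derivative are uniformly $O(1+|s|)$. Define $T$ by replacing $\hat p_n$ with $p^*$ in $T_n$. By (\ref{eq:slln}), $T_n$ and its derivative converge uniformly near $\phi^*$ to $T$ and its derivative. Also, $T(\phi^*)=\phi^*$.

At $\phi^*$, we have $I=\sum_sp^*\bar\xi\bar\xi^{\top}$. A nonzero null vector of $I$ would make a directional derivative of $p_\theta(s)$ vanish for all $s$. This is a relation with the polynomials (\ref{eq:w}), and is excluded by Proposition~\ref{prop:adm}(b). Hence $I$ is positive definite. The information matrix for labeled data is
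\[
J=\sum_sp^*\sum_g\zeta_g\xi_g\xi_g^{\top}=-\sum_sp^*\sum_g\zeta_g\nabla\xi_g,
\]
and $J-I$ is positive semidefinite, being an average of conditional covariance matrices. Differentiating the identity $\sum_sp^*(s)\sum_g\zeta_g(s;\phi)\xi_g(s;T(\phi))=0$ at $\phi^*$ gives the familiar formula~\cite{DLR}
\[
DT(\phi^*)=J^{-1}(J-I).
\]
This matrix is self-adjoint for the inner product defined by $J$, and its eigenvalues lie in $[0,1)$. Choose $\beta<1$ greater than its largest eigenvalue. This choice does not depend on the sample path.

{\bf (Step 4)} Take a closed ball $V$ about $\phi^*$ in the $J$-norm on which Step~2 applies and $\|DT\|_J<\beta$. For large $n$, $\|DT_n\|_J\le\beta$ on $V$. Since $T_n(\phi^*)\to\phi^*$, the map $T_n$ is eventually a contraction of $V$ into itself. The initial value eventually lies in $V$. By induction, all iterates have the true locations, remain in $V$, and are exact EM iterates.

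By Step~1, every maximizer of the likelihood eventually lies in the interior of $V$. It therefore satisfies $\sum_s\hat p_n\sum_g\zeta_g(s;\phi)\xi_g(s;\phi)=0$. The unique solution $\phi'$ of $\sum_s\hat p_n\sum_g\zeta_g(s;\phi)\xi_g(s;\phi')=0$ is $T_n(\phi)$. Hence every maximizer is the unique fixed point $\check\phi^{(n)}$ of $T_n$ in $V$, and
\[
\|\hat\phi^{(n,t)}-\check\phi^{(n)}\|_J\le\beta^t\|\hat\phi^{(n,0)}-\check\phi^{(n)}\|_J.
\]
Both $\hat\phi^{(n,0)}$ and $\check\phi^{(n)}$ tend to $\phi^*$. Equivalence of norms now gives (a), (b), and (c).

{\bf (Step 5)} By the central limit theorem, $n^{-1/2}\sum_i\bar\xi(s_i;\phi^*)$ is asymptotically normal with mean zero and covariance $I$. The derivative of $\bar\xi$ is $O((1+|s|)^2)$. By (\ref{eq:slln}), the Hessian of the mean log likelihood converges uniformly near $\phi^*$ to a continuous function whose value at $\phi^*$ is $-I$. Expanding the likelihood equation shows that $\sqrt n(\check\phi^{(n)}-\phi^*)$ is asymptotically normal with mean zero and covariance $I^{-1}$. Since $\sqrt n\,\beta^{t_n}\to0$, part (c) transfers this limit to $\hat\phi^{(n,t_n)}$.
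\qed

{\bf Proof of Corollary~\ref{cor:clust}.}
Let $\theta$ have the true locations, and write $m_g(s;\theta)=\pi_gq(s;\lambda_g^*,\rho_g)$. Then $R(\theta)-R^*=\sum_se_\theta(s)$, where
\[
e_\theta(s)=\max_gm_g(s;\theta^*)-m_{G_\theta(s)}(s;\theta^*)\le\sum_g|m_g(s;\theta)-m_g(s;\theta^*)|.
\]
Part (a) follows from (\ref{eq:lip}) and Theorem~\ref{thm:init}.

For each fixed $s$, strict inequalities among the $m_g(s;\theta^*)$ persist near $\theta^*$. Thus $e_\theta(s)=0$ for all $\theta$ close enough to $\theta^*$. By the mean value theorem and the geometric tails, $e_\theta(s)/\|\theta-\theta^*\|$ is bounded near $\theta^*$ by a fixed summable function of $s$. Dominated convergence gives $R(\theta)-R^*=o(\|\theta-\theta^*\|)$. Together with Theorem~\ref{thm:main}, this proves (b).

Suppose that only component $g_0$ has the largest dispersion. By (\ref{eq:logq}), there are a neighborhood of $\theta^*$ and a finite set of strings outside which $G_\theta(s)=g_0$ for every $\theta$ in that neighborhood. Shrinking the neighborhood makes $e_\theta$ vanish on the finite set as well. Hence $R(\theta)=R^*$ throughout a neighborhood of $\theta^*$, and Theorem~\ref{thm:main}(a) proves (c).
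\qed

\end{document}
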